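# Exact criteria for local integral input-to-state stability of classes of superlinear parabolic equations with time-varying, possibly vanishing diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classes of scalar parabolic equations with Neumann boundary conditions and in-domain inputs. A class is specified by time-varying lower bounds on diffusion and damping, which may vanish, and a time-varying superlinear upper bound on the source. States are measured in $L^q$ and inputs in $L^r$, where $1<q<\infty$ and $q\le r\le\infty$, and the initial time is zero. We first prove a two-sided comparison principle: up to a constant factor, an explicit family of scalar kernels determines which sizes of data can cause blow-up in the class. We then show that the whole class is locally integral input-to-state stable (LiISS) if and only if it is locally asymptotically stable without input and these kernels are uniformly integrable. Local asymptotic stability, local input-to-state stability (LISS) and the admissible power gains are also characterized. For $q=2$, we determine when the class has a common local LiISS Lyapunov functional, and construct one. As an example, the planar equation $x_t=\cos^2(t)\Delta x-x+x^3+u$, with $q=r=2$, is LISS but is not LiISS for any gain.

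**Key words:** integral input-to-state stability, non-autonomous parabolic equation, comparison principle, blow-up, Lyapunov functional.

## 1 Introduction

Input-to-state stability (ISS), due to Sontag [1], bounds the state of a system by the amplitude of its input. Its integral variant (iISS) [2,3] uses instead an energy $\int\gamma(\|u(t)\|)\,dt$, with a gain $\gamma$ adapted to the system. Both notions have been carried over to infinite dimensions; see the survey [4].

For autonomous linear systems, iISS is tied to admissibility in Orlicz spaces [5]. A uniform integrability argument has recently shown that, for these systems, ISS and iISS with respect to essentially bounded inputs coincide [6]. For time-varying systems, the passage from ISS to iISS needs extra assumptions already in finite dimensions [7]. Characterizations and Lyapunov methods for time-varying infinite-dimensional systems are given in [8,9].

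A superlinear source can cause blow-up, so only local properties can be expected. Local ISS (LISS) of autonomous systems was characterized in [10]. Local iISS (LiISS) of non-autonomous systems was studied by Bi, Deng, Zheng and Zhu [11] through inequalities
$$\dot V\le -g_1(t)\theta_1(\|x\|)+g_2(t)\theta_2(\|x\|)+\phi(\|u\|),\qquad 0\le g_2\le g_1,\quad \int_0^\infty g_1=\infty .$$
Their main application is the equation
$$
\begin{aligned}
x_t&=\operatorname{div}(a(\xi,t)\nabla x)-c(\xi,t)x+h(\xi,t,x)+u(\xi,t)&&\text{in }\Omega,\\
a\,\partial_{\mathbf n}x&=0\ \text{ on }\partial\Omega,\qquad x(\cdot,0)=x_0,
\end{aligned}\tag{1}
$$
with $a,c$ bounded below by positive constants and $|h|\le b_0(|x|^{m_1}+|x|^{m_2})$.

Two features of [11] prompt the present work. First, the rates in the Lyapunov inequality may fluctuate and vanish, whereas the bounds imposed on (1) are constant. Second, the definition of LiISS involves two gains. One, $\gamma$, appears in the estimate. The other, $\gamma_0$, delimits the inputs for which the estimate is claimed. We therefore ask:

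*If the bounds on diffusion, damping and reaction all depend on time, exactly how must they be coordinated for LiISS to hold, and which gains $\gamma_0$ then exclude blow-up?*

Blow-up theory answers several neighbouring questions.

- For the unforced autonomous heat equation, the critical exponent $1+2q/N$ for data in $L^q$ goes back to Weissler [12]. Local solvability for general nondecreasing sources is characterized in [13].
- For a source $\psi(t)f(x)$, constant diffusion and no input, criteria for the existence of global positive solutions are given in [14,15].
- Forcing terms $t^\varrho w(\xi)$ are treated in [16,17].
- For given data, solvability is characterized by a dual inequality over all test functions in [18], and by weighted norm inequalities for quasi-metric kernels in [19].

To our knowledge, no necessary and sufficient condition for LiISS of (1) in terms of its coefficients is available.

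In this paper we answer the question for the class of all equations (1) that obey given time-varying bounds, under the regularity and growth assumptions of Section 2. The contributions are as follows.

1. We reduce blow-up in the class, up to a constant factor, to a linear test against an explicit family $\mathscr F$ of functions of time (Theorem 1). The constant does not depend on how the bounds vary in time.
2. We characterize LiISS of the class by uniform integrability of $\mathscr F$, and admissibility of $\gamma_0(s)=s^p$ by boundedness of $\mathscr F$ in $L^{p'}$, in each case together with an explicit zero-input condition. LISS is characterized similarly (Theorem 2). For a planar cubic equation with periodic diffusion, the order of vanishing of the diffusion fixes the least admissible power, and LISS does not imply LiISS (Corollary 2).
3. In $L^2$, we determine when the class has a common local LiISS Lyapunov functional (LiISS-LF), and we give a formula for one (Theorem 3).

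The criterion also corrects the range of exponents in [11, Proposition 3]; see Remark 3.

Several ingredients are classical. The smoothing estimate is Nash's [20], and estimates through rearrangements go back to Bandle [21]. The blow-up argument is that of Kaplan [22] and Fujita [23]. Majorizing the data by an $\alpha$-th power mean is a device from the supersolution method [24]. The Lyapunov functional combines Stampacchia truncations, used for ISS in [25], with time-integral weights of the kind used to strictify Lyapunov functions [26]. The main new steps are Lemma 3 and the choice of a separate weight for each truncation level.

Section 2 proves the comparison principle. Section 3 contains the stability criteria and the Lyapunov construction. Section 4 presents examples, and Section 5 concludes.

**Notation.** The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are as in [4]. We write $p'$ for the conjugate exponent of $p$, and set $0\cdot\infty=0$. The set $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain. Its measure is normalized to have total mass one, and $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to this measure. We fix $1<q<\infty$ and $q\le r\le\infty$, and put
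$$\ell(\rho):=\min\{1,\rho\}^{N/2},\qquad k_p(\rho):=\ell(\rho)^{-1/p},$$
with $k_\infty\equiv1$ and $k_p(0)=\infty$ for $p<\infty$.

Let $z^*$ be the decreasing rearrangement of $|z|$ on $(0,1)$, and let $z^{**}(\vartheta):=\vartheta^{-1}\int_0^\vartheta z^*$. For $\rho>0$ we use the norm
$$M_\rho z:=z^{**}(\ell(\rho))=\sup\{\langle|z|,\varphi\rangle:\ 0\le\varphi\le1/\ell(\rho),\ \|\varphi\|_1\le1\}.\tag{2}$$
Hardy's inequality states that $\|z^{**}\|_{L^p(0,1)}\le p'\|z\|_p$ for $p>1$; see [27]. Nash's inequality states that
$$\|z\|_2^{2+4/N}\le C_\Omega\big(\|\nabla z\|_2^2+\|z\|_2^2\big)\|z\|_1^{4/N},\qquad z\in W^{1,2}(\Omega).\tag{3}$$

## 2 A two-sided comparison principle for equations with time-varying coefficients

Let $\underline a(t)$, $\underline c(t)$ and $g(t,y)$ be continuous and nonnegative for $t,y\ge0$. Assume that $f(t,y):=g(t,|y|)y$ is Lipschitz in $y$ on bounded sets of $(t,y)$, and that for some $\delta>0$,
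$$g(t,\theta y)\le\theta^\delta g(t,y),\qquad 0\le\theta\le1.\tag{4}$$
In particular, $g$ is nondecreasing in $y$. Examples are $b_1(t)y^{m_1-1}+b_2(t)y^{m_2-1}$ with $m_i>1$, and $b(t)(e^y-1)$.

The **class $\mathscr S$** consists of all systems (1) with
$$a=\underline a(t)\,\tilde a(\xi,t),\qquad \tilde a\ge1,\qquad c\ge\underline c(t),\qquad |h(\xi,t,x)|\le f(t,|x|).$$
Here $\tilde a,c,h$ are continuous up to $\partial\Omega$, and $h$ is Lipschitz in $x$ on bounded sets. The data are $x_0\in L^\infty(\Omega)$ and $u\in C(\overline\Omega\times[0,\infty))$.

For $0<L\le\infty$, let $\Sigma_L\in\mathscr S$ be the system with $a=\underline a$, $c=\underline c$ and $h=g(t,\min\{|x|,L\})x$. We call $\Sigma_\infty$ the **extremal system**. Put
$$A(s,t):=\int_s^t\underline a,\qquad \Gamma(s,t):=\int_s^t\underline c .$$

To define solutions, let $t(\tau):=\min\{t:A(0,t)=\tau\}$. Let $\hat S$ be the propagator of the weak Neumann problem for $z_\tau=\operatorname{div}(\tilde a(\xi,t(\tau))\nabla z)$, which is uniformly parabolic on each interval $[0,A(0,T)]$. Set $S(t,s):=\hat S(A(0,t),A(0,s))$. This family is strongly continuous on $L^2$. The operators and their adjoints preserve positivity and constants, and are contractions on every $L^p$.

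A solution of (1) is a function $x$, continuous in $L^2$ and locally bounded in $L^\infty$, such that
$$x(t)=S(t,0)x_0+\int_0^tS(t,s)\big(-cx+h(\cdot,s,x)+u\big)(s)\,ds.\tag{5}$$
The contraction principle gives a unique maximal solution on an interval $[0,T_{\max})$. If $T_{\max}<\infty$, then $\|x(t)\|_\infty$ is unbounded. For $L<\infty$, all solutions of $\Sigma_L$ are global. For every $L$, nonnegative data give nonnegative solutions of $\Sigma_L$.

The criteria will involve the following quantities, defined for $0\le s<T$:
$$
\begin{aligned}
B(s,T)&:=\inf\Big\{\lambda>0:\int_s^Tg\big(t,e^{-\Gamma(s,t)}/\lambda\big)\,dt\le1\Big\},\\
H(s)&:=\sup_{T>s}B(s,T)\,k_q(A(s,T)),\\
\kappa_{s,T}(\tau)&:=B(s,T)\,e^{-\Gamma(\tau,s)}\,k_r(A(\tau,T))\,\mathbf 1_{[0,s]}(\tau).
\end{aligned}\tag{6}
$$
Let $\mathscr F:=\{\kappa_{s,T}:0\le s<T\}$, and for continuous $v\ge0$ let
$$\mathcal N(v):=\sup_{\kappa\in\mathscr F}\int_0^\infty\kappa(\tau)v(\tau)\,d\tau .$$
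For instance, if $g=b(t)y^{m-1}$, then $B(s,T)^{m-1}=\int_s^Tb(t)e^{-(m-1)\Gamma(s,t)}dt$.

We begin with three auxiliary results.

**Lemma 1.** *Let $I(y):=\int_s^Tg(t,e^{-\Gamma(s,t)}y)\,dt$ and $B:=B(s,T)$. Then $I(y)\le(By)^\delta$ if $By\le1$, and $I(y)\ge(By)^\delta$ if $By\ge1$. Moreover, $e^{-\Gamma(\tau,s)}B(s,T)\le B(\tau,T)$ for $\tau\le s$.*

*Proof.* By (4), $I(\theta y)\le\theta^\delta I(y)$ for $0\le\theta\le1$. If $B=0$, then $I\le1$ everywhere, which forces $I\equiv0$. If $B>0$, then $I(1/B)=1$ by continuity, and both inequalities follow. For the last assertion, restrict the integral defining $B(\tau,T)$ to $[s,T]$. ∎

**Lemma 2.** *There is $C_1=C_1(\Omega)\ge1$ such that $M_\rho(S(t,s)z)\le C_1M_{\rho+A(s,t)}z$ for all $\rho>0$ and $z\in L^\infty(\Omega)$.*

*Proof.* Let $\|z\|_1\le1$ and $E(\tau):=e^{-2\tau}\|\hat S(\tau_0+\tau,\tau_0)z\|_2^2$. The energy identity, $\tilde a\ge1$ and (3) give $E'\le-2C_\Omega^{-1}E^{1+2/N}$. Hence the $L^1\to L^2$ norm of $\hat S(\tau_0+\tau,\tau_0)$ is at most $C(\Omega)\tau^{-N/4}$ for $\tau\le1$.

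The adjoint is the propagator of the time-reversed coefficient, so it obeys the same bound. Composition, duality and contractivity yield
$$\|S(t,s)^*\|_{L^1\to L^\infty}\le C_0/\ell(A),\qquad A:=A(s,t),$$
with $C_0=C_0(\Omega)\ge1$. For $\varphi$ as in (2), we thus have $\|S(t,s)^*\varphi\|_1\le1$ and
$$0\le S(t,s)^*\varphi\le\min\Big\{\frac1{\ell(\rho)},\frac{C_0}{\ell(A)}\Big\}\le\frac{2^{N/2}C_0}{\ell(\rho+A)} .$$
Since $|S(t,s)z|\le S(t,s)|z|$, the claim follows from (2) with $C_1=2^{N/2}C_0$. ∎

The next lemma is a scalar inequality. It shows that a bound at each single scale controls the sum over all scales, with no logarithmic loss.

**Lemma 3.** *Let $0<\nu<N/2$. Let $n_0(\rho)$ and $n(t,\rho)$ be continuous and nonnegative for $t\ge0$, $\rho>0$. Assume that, as functions of $\rho$, they are nonincreasing, constant on $[1,\infty)$, and nondecreasing after multiplication by $\rho^\nu$. Put*
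$$w(t,\rho):=n_0(\rho+A(0,t))+\int_0^tn(s,\rho+A(s,t))\,ds.\tag{7}$$
*Let $G(t,y)\ge0$ be continuous and nondecreasing in $y$, and suppose that*
$$\int_s^TG\big(t,2^{1+N/2}w(s,\rho)\big)\,dt\le\varepsilon\quad\text{whenever }\min\{1,A(s,T)\}\le\rho.\tag{8}$$
*Then, for all $T,\rho>0$, with $\varrho(t):=\min\{1,\rho+A(t,T)\}$,*
$$\int_0^T\!\!\int_0^1G\big(t,w(t,\theta\varrho(t))\big)\,w(t,\theta\varrho(t))\,d(\theta^{N/2})\,dt\le C_2\,\varepsilon\,w(T,\rho),\tag{9}$$
*where $C_2:=2^{1+\nu}/(1-2^{\nu-N/2})$.*

*Proof.* Write $\lambda_s(t,\theta):=\theta\varrho(t)+A(s,t)$ for $0\le s\le t\le T$ and $0<\theta\le1$. For fixed $t,\theta$, the function
$$F(s):=w(s,\lambda_s)=n_0(\lambda_0)+\int_0^sn(\tau,\lambda_\tau)\,d\tau$$
is $C^1$ and nondecreasing, and $F(t)=w(t,\theta\varrho(t))$. Monotonicity of $G$ gives
$$G(t,F(t))F(t)\le2\int_0^{F(t)}G(t,2y)\,dy\le2G(t,2F(0))F(0)+2\int_0^tG(t,2F(s))F'(s)\,ds .$$
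By Tonelli's theorem, the left side of (9) is at most $2J_0+2\int_0^TJ(s)\,ds$, where
$$J(s):=\int_s^T\!\!\int_0^1G\big(t,2w(s,\lambda_s)\big)\,n(s,\lambda_s)\,d(\theta^{N/2})\,dt,$$
and $J_0$ is $J(0)$ with $n_0$ in place of $n(0,\cdot)$.

Fix $s$, and let $\rho_j:=2^{-j}\min\{1,\rho+A(s,T)\}$. Since $\varrho(t)+A(s,t)\ge\rho_0$, we have
$$\lambda_s\ge\theta\rho_0,\qquad\lambda_s\ge A(s,t).$$
Split the domain of integration into the sets
$$Z_j:=\{(t,\theta):\rho_{j+1}<\min\{\lambda_s,\rho_0\}\le\rho_j\},\qquad j\ge0 .$$

On $Z_j$ we have $\theta\le2^{-j}$ and $\min\{1,A(s,t)\}\le\rho_j$. This is immediate for $j=0$, and follows from $\lambda_s\le\rho_j$ for $j\ge1$. Hence $Z_j\subset[s,T_j]\times(0,2^{-j}]$ for some $T_j$ with $\min\{1,A(s,T_j)\}\le\rho_j$.

Also $\lambda_s>\rho_j/2$ on $Z_j$. The assumptions on $n_0,n$ therefore give
$$w(s,\lambda_s)\le2^\nu w(s,\rho_j),\qquad n(s,\lambda_s)\le2^{(j+1)\nu}n(s,\rho_0)\qquad\text{on }Z_j.$$
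Applying (8) on each $[s,T_j]$, we obtain
$$J(s)\le\varepsilon\,n(s,\rho_0)\sum_{j\ge0}2^{(j+1)\nu-jN/2}=\tfrac12C_2\,\varepsilon\,n(s,\rho+A(s,T)).$$
In the same way, $J_0\le\frac12C_2\varepsilon\,n_0(\rho+A(0,T))$. Adding these bounds proves (9). ∎

We can now prove the comparison principle.

**Theorem 1.** *There is $K=K(\Omega,q,\delta)\ge1$ such that the following holds for every $\eta\ge0$ and every continuous $v\ge0$. Consider data satisfying*
$$\|x_0\|_q\le\eta,\qquad\|u(t)\|_r\le v(t)\quad\text{for all }t\ge0.\tag{10}$$

*(i) If $H(0)\eta+\mathcal N(v)\le1/K$, then for every system in $\mathscr S$ and all data (10) the solution is global, and*
$$\|x(t)\|_q\le K\Big(e^{-\Gamma(0,t)}\|x_0\|_q+\int_0^te^{-\Gamma(s,t)}\|u(s)\|_q\,ds\Big).\tag{11}$$

*(ii) If $H(0)\eta+\mathcal N(v)>K$, then there are $T<\infty$ and nonnegative data (10) for which $\Sigma_\infty$ has $T_{\max}\le T$. For the same data, the solutions $x_L$ of $\Sigma_L$ satisfy $\max_{[0,T]}\|x_L\|_1\to\infty$ as $L\to\infty$. The data can be taken smooth in $\xi$ and independent of $\xi$ near $\partial\Omega$.*

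*Proof of (i).* Put $\hat u:=e^{\Gamma(0,t)}|u|$ and $\hat g(t,y):=g(t,e^{-\Gamma(0,t)}y)$. Let $\alpha:=(1+q)/2$ and
$$n_0(\rho):=(M_\rho|x_0|^\alpha)^{1/\alpha},\qquad n(t,\rho):=(M_\rho\,\hat u(t)^\alpha)^{1/\alpha}.$$
These functions satisfy the assumptions of Lemma 3 with $\nu=N/(2\alpha)$. By Hölder's inequality,
$$M_\rho x_0\le n_0(\rho)\le k_q(\rho)\eta,\qquad M_\rho\hat u(t)\le n(t,\rho)\le k_r(\rho)e^{\Gamma(0,t)}v(t).\tag{12}$$

*Step 1: verification of (8).* Define $w$ by (7). Let $G(t,y):=\hat g(t,2C_1y)$ and $\varepsilon:=1/(2C_1C_2)$. Suppose that $s<T$ and $\min\{1,A(s,T)\}\le\rho$. Then $\ell(\rho+A(\tau,s))\ge\ell(A(\tau,T))$ for $\tau\le s$. By (12) and Lemma 1,
$$B(s,T)e^{-\Gamma(0,s)}w(s,\rho)\le B(0,T)k_q(A(0,T))\eta+\int_0^\infty\kappa_{s,T}\,v\le\frac1K .$$
For $K$ large enough, Lemma 1 now bounds the integral in (8) by $(2^{2+N/2}C_1/K)^\delta\le\varepsilon$.

*Step 2: a global majorant.* Let $z_0:=0$ and
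$$z_{j+1}(T):=S(T,0)|x_0|+\int_0^TS(T,t)\big(\hat g(t,z_j)z_j+\hat u\big)(t)\,dt .$$
This sequence is nondecreasing. We claim that
$$M_\rho z_j(t)\le2C_1w(t,\rho)\qquad\text{for all }t\ge0,\ \rho>0.\tag{13}$$

Assume (13) for some $j$. Fix $T,\rho$, and take $\varrho$ as in Lemma 3. Then
$$z_j(t)^*\big(\theta^{N/2}\ell(\varrho(t))\big)\le M_{\theta\varrho(t)}z_j(t)\le2C_1w(t,\theta\varrho(t)).$$
Rearrangement commutes with the continuous nondecreasing map $y\mapsto\hat g(t,y)y$. Therefore
$$M_{\rho+A(t,T)}\big(\hat g(t,z_j)z_j\big)\le2C_1\int_0^1G\big(t,w(t,\theta\varrho(t))\big)\,w(t,\theta\varrho(t))\,d(\theta^{N/2}).$$
Lemmas 2 and 3, together with (12), give
$$M_\rho z_{j+1}(T)\le(C_1+2C_1^2C_2\varepsilon)\,w(T,\rho)=2C_1w(T,\rho).$$
This proves (13) by induction.

Letting $\rho\to0$ in (13), we find
$$\|z_j(t)\|_\infty\le2C_1\Big(\|x_0\|_\infty+\int_0^t\|\hat u(s)\|_\infty\,ds\Big).$$
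So $z_j$ increases to a locally bounded limit $z$, which also satisfies (13). The function $\bar x:=e^{-\Gamma(0,t)}z$ is a global solution of $\Sigma_\infty$ with data $|x_0|,|u|$.

Since $n_0$ and $n$ are nonincreasing in $\rho$, (13) implies
$$z(t)^*\le2C_1\Big(\big((|x_0|^\alpha)^{**}\big)^{1/\alpha}+\int_0^t\big((\hat u(s)^\alpha)^{**}\big)^{1/\alpha}ds\Big)\quad\text{on }(0,1).$$
Minkowski's inequality in $L^q$ and Hardy's inequality in $L^{q/\alpha}$ yield (11) for $\bar x$, provided that $K\ge2C_1(q/(q-\alpha))^{1/\alpha}$.

*Step 3: comparison.* Fix $T<T_{\max}$ and a constant $\bar c\ge c$ on $\overline\Omega\times[0,T]$. Write (5) for $e^{\bar ct}x$ and for $e^{\bar ct}\bar x$. Note that
$$|(\bar c-c)x+h+u|\le(\bar c-\underline c)|x|+f(t,|x|)+|u| .$$
The right side is nondecreasing and locally Lipschitz in $|x|$.

Throughout Steps 2 and 3, $S$ is the propagator of the given system, so the majorant $\bar x$ has the source and damping of $\Sigma_\infty$ but the given diffusion coefficient $a$. Positivity of this common propagator gives
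$$\|(|x|-\bar x)_+(t)\|_2\le\mathrm{const}\int_0^t\|(|x|-\bar x)_+(s)\|_2\,ds\qquad\text{on }[0,T].$$
By Gronwall's lemma, $|x|\le\bar x$. Hence $T_{\max}=\infty$, and (11) holds.

*Proof of (ii).* For the systems $\Sigma_L$ we have $S(t,s)=e^{A(s,t)\Delta}$, where $\Delta$ is the Neumann Laplacian.

*Step 1: the data.* Fix $\xi_0\in\Omega$. Choose a smooth function $\chi$ on $\overline\Omega$ that equals a positive multiple of $|\xi-\xi_0|^2$ near $\xi_0$, is positive elsewhere, is constant near $\partial\Omega$, and satisfies $|\Delta\chi|\le1$.

Let $\psi_\rho:=\zeta(\chi/\rho)$, where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ on $[0,2]$ and $\zeta=0$ on $[3,\infty)$. The set $\{\chi<3\rho\}$ has measure at most $C_3\ell(\rho)$, with $C_3=C_3(\Omega)\ge1$. Hence $\|\psi_\rho\|_p\le C_3/k_p(\rho)$.

One of the numbers $H(0)\eta$ and $\mathcal N(v)$ exceeds $K/2$. By monotone convergence, there are $0\le s<T$ and $\rho>0$ such that, with $\rho_t:=\rho+A(\min\{t,T\},T)$,
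$$B(s,T)\Big(e^{-\Gamma(0,s)}k_q(\rho_0)\eta+\int_0^se^{-\Gamma(\tau,s)}k_r(\rho_\tau)v(\tau)\,d\tau\Big)>\frac K2.\tag{14}$$
The data
$$x_0:=C_3^{-1}\eta\,k_q(\rho_0)\psi_{\rho_0},\qquad u(t):=C_3^{-1}v(t)k_r(\rho_t)\psi_{\rho_t}$$
satisfy (10).

*Step 2: the test function.* Take a bounded probability density $\varphi_T$ supported in $\{\chi<\rho\}$, and put $\varphi(t):=e^{A(t,T)\Delta}\varphi_T$ for $t\le T$. Since $\|e^{\tau\Delta}\chi-\chi\|_\infty\le\tau$, we have $\langle\chi,\varphi(t)\rangle\le\rho_t$. Chebyshev's inequality then gives $\langle\psi_{\rho_t},\varphi(t)\rangle\ge1/2$.

*Step 3: a contradiction.* Suppose that, for some $L\le\infty$, the solution $x$ of $\Sigma_L$ exists on $[0,T]$ and that $Y(t):=\langle x(t),\varphi(t)\rangle\le L$ there. The set $\{x\ge Y/2\}$ carries at least half of the integral defining $Y$. Testing (5) with $\varphi$ therefore gives
$$Y'\ge-\underline c\,Y+\tfrac12g(t,Y/2)\,Y+\frac{k_r(\rho_t)v(t)}{2C_3},\qquad Y(0)\ge\frac{k_q(\rho_0)\eta}{2C_3}.$$
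By (14), $B(s,T)Y(s)>K/(4C_3)$.

On $[s,T]$, the function $y:=e^{\Gamma(s,t)}Y$ is nondecreasing. By (4),
$$y'\ge\tfrac12\,g\big(t,e^{-\Gamma(s,t)}y(s)/2\big)\,y(s)^{-\delta}y^{1+\delta}.$$
Dividing by $y^{1+\delta}$ and integrating gives $I(y(s)/2)\le2/\delta$. Lemma 1 now yields
$$B(s,T)Y(s)\le2\max\{1,(2/\delta)^{1/\delta}\}.$$
This is a contradiction once $K\ge8C_3\max\{1,(2/\delta)^{1/\delta}\}$.

For $L=\infty$, we conclude that $T_{\max}\le T$. For $L<\infty$, we conclude that $Y$ exceeds $L$ somewhere on $[0,T]$. Thus $\max_{[0,T]}\|x_L\|_1\ge L/\|\varphi_T\|_\infty$. ∎

## 3 LiISS of the class $\mathscr S$

### 3.1 Necessary and sufficient conditions in Lebesgue spaces

As in [11], the initial time in the following definition is zero.

**Definition 1.** In each item below, we require $R>0$ and $\beta\in\mathcal{KL}$ such that, for $\|x_0\|_q\le R$ and the indicated inputs, the solution is global and satisfies the indicated estimate. A system in $\mathscr S$ is:

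- *locally asymptotically stable without input* (0-LAS) if $\|x(t)\|_q\le\beta(\|x_0\|_q,t)$ for $u=0$;
- *LiISS with admissible gain $\gamma_0\in\mathcal K$* if, for some $\gamma\in\mathcal K$ and $\sigma\in\mathcal K_\infty$,
$$\|x(t)\|_q\le\beta(\|x_0\|_q,t)+\sigma\Big(\int_0^t\gamma(\|u(s)\|_r)\,ds\Big)\quad\text{whenever }\int_0^\infty\gamma_0(\|u(s)\|_r)\,ds\le R;$$
- *LISS* if, for some $\gamma\in\mathcal K$, $\|x(t)\|_q\le\beta(\|x_0\|_q,t)+\gamma(\sup_s\|u(s)\|_r)$ whenever $\sup_s\|u(s)\|_r\le R$.

The system is *LiISS* if it has some admissible gain.

Up to the choice of $R$, this is the notion of LiISS in [11, Definition 1]. Put
$$\Theta(d):=\sup\Big\{\int_E\kappa:\ \kappa\in\mathscr F,\ E\subset[0,\infty)\text{ measurable},\ |E|\le d\Big\}.$$
We call $\mathscr F$ *uniformly integrable* if $\Theta(d)\to0$ as $d\to0$. No condition at infinity is included.

**Theorem 2.** *Each property in Definition 1 holds for all systems in $\mathscr S$ if and only if it holds for $\Sigma_\infty$. In that case, the radius and the comparison functions can be chosen common to the class. The criteria are as follows.*

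*(a) The class is 0-LAS if and only if*
$$\int_0^\infty\underline c=\infty\qquad\text{and}\qquad H(0)<\infty.\tag{15}$$

*(b) The class is LiISS if and only if (15) holds and $\mathscr F$ is uniformly integrable.*

*(c) For $1\le p<\infty$, the class is LiISS with admissible gain $s^p$ if and only if (15) holds and $\mathscr F$ is bounded in $L^{p'}(0,\infty)$.*

*(d) The class is LISS if and only if (15) holds, $\mathscr F$ is bounded in $L^1(0,\infty)$, and $\sup_t\int_0^te^{-\Gamma(s,t)}ds<\infty$.*

*In (b) and (c), one can take $\gamma(s)=s$ and $\sigma(s)=Ks$.*

*Proof.* We show that the conditions are sufficient for the class and necessary for $\Sigma_\infty$.

*Sufficiency.* Under (15), the function $\beta(s,t):=Ks(e^{-\Gamma(0,t)}+e^{-t})$ belongs to $\mathcal{KL}$, and $H(0)R\le1/(2K)$ for small $R$. By Theorem 1(i), it suffices to ensure that $\mathcal N(v)\le1/(2K)$ for $v(t):=\|u(t)\|_r$. This is trivial in (a). In (c) and (d), it follows from Hölder's inequality when $R$ is small.

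In (b), $\Theta$ is subadditive and finite near zero, so $\Theta(d)\le\mathrm{const}\,(1+d)$. We can therefore choose $d_j>0$, $j\in\mathbb Z$, with $d_j=2^{-j/2}$ for all sufficiently negative $j$, such that
$$\sum_{j\in\mathbb Z}2^j\Theta(d_j)\le\frac1{2K}.$$
Since $1/d_j\to0$ as $j\to-\infty$, there is $\gamma_0\in\mathcal K$ with $\gamma_0(2^j)\ge1/d_j$ for all $j$. If $\int_0^\infty\gamma_0(v)\le1$, then $|\{v>2^j\}|\le d_j$. The pointwise bound $v\le\sum_j2^j\mathbf 1_{\{v>2^j\}}$ now gives $\mathcal N(v)\le1/(2K)$.

*Necessity.* Each property implies 0-LAS. Theorem 1(ii) with $v=0$ then gives $H(0)R\le K$. Nonnegative data that are constant in $\xi$ produce solutions of $\Sigma_\infty$ with
$$x(t)\ge e^{-\Gamma(0,t)}x_0+\int_0^te^{-\Gamma(s,t)}u(s)\,ds .$$
This yields the first condition in (15) and the last condition in (d).

By Theorem 1(ii), $\mathcal N(v)\le K$ for every continuous profile $v\ge0$ allowed by the relevant item of Definition 1. Taking $v\equiv R$ gives the $L^1$ bound in (d). Duality gives $\|\kappa\|_{L^{p'}}\le KR^{-1/p}$ in (c).

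For (b), let $L>0$, and let $E$ be compact with $|E|\gamma_0(L)<R$. There is a continuous $v$ with $0\le v\le L$, $v=L$ on $E$, and $\int\gamma_0(v)\le R$. Hence $\int_E\kappa\le K/L$ for all $\kappa\in\mathscr F$. By inner regularity,
$$\Theta(d)\le K/L\qquad\text{whenever }d\,\gamma_0(L)<R.\tag{16}$$
Since $L$ is arbitrary, $\mathscr F$ is uniformly integrable. ∎

**Remark 1.** For an individual system other than $\Sigma_\infty$, the conditions are sufficient but need not be necessary, as $h=0$ shows. Note also the different roles of the two gains. Whenever the class is LiISS, $\gamma$ can be taken linear. In contrast, no single $\gamma_0$ serves all LiISS classes; see Corollary 2.

### 3.2 Constructing a common LiISS-LF in $L^2$

In this subsection $q=2$. We use a local version of [11, Definition 2], with the upper right Dini derivative $\mathrm D^+$ in place of continuous differentiability.

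**Definition 2.** A continuous functional $V:[0,\infty)\times L^2(\Omega)\to[0,\infty)$ is a *common local LiISS-LF* for $\mathscr S$ if the following two conditions hold.

1. There are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\|x\|_2)\le V(t,x)\le\alpha_2(\|x\|_2)$.
2. There are $R'>0$, functions $\theta_1,\phi\in\mathcal K$, and a locally integrable $g_1\ge0$ with $\int_0^\infty g_1=\infty$, such that
$$\mathrm D^+V(t,x(t))\le-g_1(t)\theta_1(\|x(t)\|_2)+\phi(\|u(t)\|_r)\quad\text{whenever }\|x(t)\|_2<R'.$$
This is required along every solution of every system in $\mathscr S$, from every initial time.

**Theorem 3.** *Let $q=2$ and $\int_0^\infty\underline c=\infty$. The following are equivalent:*

*(i) $\overline H:=\sup_{s\ge0}H(s)<\infty$;*

*(ii) $\mathscr S$ has a common local LiISS-LF.*

*If $r=2$, they are also equivalent to:*

*(iii) $\mathscr S$ is LiISS with admissible gain $\gamma_0(s)=s$.*

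*Under (i), for all sufficiently small $R'>0$, such a functional is*
$$V(t,x):=\int_0^\infty\omega(t,\lambda)E_\lambda(x)\,\frac{d\lambda}{\sqrt\lambda},\qquad E_\lambda(x):=\int_\Omega(|x|-\lambda)_+^{3/2},\tag{17}$$
*where*
$$\omega(t,\lambda):=1+75\int_t^\infty g(\tau,2\lambda)\,e^{-\Lambda(\lambda)A(t,\tau)-\Gamma(t,\tau)}\,d\tau,\qquad\Lambda(\lambda):=\Big(\frac{(\lambda/R')^{4/N}}{C_\Omega}-1\Big)_+.$$
*It satisfies $\|x\|_2^2\le V(t,x)\le3\|x\|_2^2$ and*
$$\mathrm D^+V\le-\tfrac12\underline c(t)V+5\|x\|_2\|u\|_2\qquad\text{whenever }\|x\|_2<R'.\tag{18}$$

*Proof.* (i)⇒(ii). Choose $R'>0$ such that $\big(2e(2C_\Omega)^{N/4}\overline HR'\big)^\delta\le1/150$.

*Step 1: bounds on the weight.* Fix $t$ and $\lambda$. Choose $t=t_0<t_1<\cdots$ with $\Lambda A(t,t_j)+\Gamma(t,t_j)=j$. The number $A_j:=A(t_j,t_{j+1})$ satisfies $\Lambda A_j\le1$. Hence
$$\min\{1,A_j\}\le\frac2{1+\Lambda}\le2C_\Omega(R'/\lambda)^{4/N}.$$
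It follows that
$$B(t_j,t_{j+1})\le\overline H\,\ell(A_j)^{1/2}\le(2C_\Omega)^{N/4}\,\overline HR'/\lambda .$$
Since $\Gamma(t_j,t_{j+1})\le1$, Lemma 1 with $y=2e\lambda$ gives $\int_{t_j}^{t_{j+1}}g(\tau,2\lambda)\,d\tau\le1/150$. Summing against $e^{-j}$, we obtain $1\le\omega\le2$. Moreover,
$$\partial_t\omega=-75\,g(t,2\lambda)+(\Lambda\underline a+\underline c)(\omega-1).\tag{19}$$

For $y>0$ we have
$$\int_0^y\frac{(y-\lambda)^{3/2}}{\sqrt\lambda}d\lambda=\frac{3\pi}8y^2,\qquad\int_0^y\frac{(y-\lambda)^{1/2}}{\sqrt\lambda}d\lambda=\frac\pi2y,\qquad\int_{y/2}^y\frac{(y-\lambda)^{3/2}}{\sqrt\lambda}d\lambda\ge\frac{y^2}{15}.\tag{20}$$
The first identity gives the stated bounds on $V$. The second shows that $V$ is Lipschitz in $x$ on bounded subsets of $L^2$, uniformly in $t$. Continuity in $t$ follows by dominated convergence.

*Step 2: decay of each level under diffusion.* Let $z(\tau)$ be a trajectory of $\hat S$ with $\|z\|_2\le R'$, and let $z_\lambda:=(|z|-\lambda)_+^{3/4}$. Test its equation with
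$$\tfrac32\operatorname{sgn}(z)\big[((|z|-\lambda)_++\epsilon)^{1/2}-\epsilon^{1/2}\big]$$
and let $\epsilon\to0$. Since $\tilde a\ge1$, this gives
$$E_\lambda(z(\tau_2))+\frac43\int_{\tau_1}^{\tau_2}\|\nabla z_\lambda\|_2^2\,d\tau\le E_\lambda(z(\tau_1)).$$

The set $\{z_\lambda\ne0\}$ has measure at most $(R'/\lambda)^2$, so $\|z_\lambda\|_1\le(R'/\lambda)\|z_\lambda\|_2$. By (3),
$$\|\nabla z_\lambda\|_2^2\ge\Lambda\|z_\lambda\|_2^2=\Lambda E_\lambda(z).$$
Consequently,
$$E_\lambda(S(t',t)z)\le e^{-\Lambda A(t,t')}E_\lambda(z)\qquad\text{for }t'\ge t,\ \|z\|_2\le R'.\tag{21}$$

*Step 3: dissipation.* Let $x$ be a solution with $\|x(t)\|_2<R'$. By (5), as $\epsilon\downarrow0$,
$$x(t+\epsilon)=S(t+\epsilon,t)x(t)+\epsilon(-cx+h+u)(t)+o(\epsilon)\quad\text{in }L^2.$$
The functional $E_\lambda$ is $C^1$ on $L^2$, with gradient $\frac32\operatorname{sgn}(x)(|x|-\lambda)_+^{1/2}$. Hence (21) yields
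$$\mathrm D^+E_\lambda\le-\big(\Lambda\underline a+\tfrac32\underline c\big)E_\lambda+\tfrac32\big\langle(|x|-\lambda)_+^{1/2},\,f(t,|x|)+|u|\big\rangle .$$
Using (19) and $1\le\omega\le2$, we obtain
$$\mathrm D^+(\omega E_\lambda)\le-\tfrac12\underline c\,\omega E_\lambda-75\,g(t,2\lambda)E_\lambda+3\big\langle(|x|-\lambda)_+^{1/2},\,f(t,|x|)+|u|\big\rangle .$$

The right side is continuous in $t$. We may thus integrate over a short time interval, and then against $d\lambda/\sqrt\lambda$. By (20) and the monotonicity of $g$,
$$75\int_0^\infty g(t,2\lambda)E_\lambda\,\frac{d\lambda}{\sqrt\lambda}\ge5\int_\Omega g(t,|x|)x^2,$$
whereas the last term contributes
$$\frac{3\pi}2\int_\Omega\big(g(t,|x|)x^2+|x||u|\big).$$
Since $3\pi/2<5$, the source is absorbed. This proves the time-integrated form of (18), and hence (18). Definition 2 holds with $g_1=\underline c$, $\theta_1(s)=s^2/2$ and $\phi(s)=5R's$.

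(ii)⇒(i). Choose $\eta\in(0,R')$ with $\alpha_2(\eta)<\alpha_1(R')$. Without input, $V$ is nonincreasing along solutions while $\|x\|_2<R'$. So every unforced solution of any $\Sigma_L$ that starts at a time $s$ with norm at most $\eta$ stays in the ball of radius $R'$. The second assertion of Theorem 1(ii), applied from time $s$, gives $H(s)\eta\le K$.

(i)⇔(iii). Let $r=2$. By Lemma 1, $\kappa_{s,T}(\tau)\le H(\tau)$. Conversely, for $s>0$,
$$\kappa_{s,T}(\tau)\to B(s,T)k_2(A(s,T))\qquad\text{as }\tau\uparrow s.$$
Thus (i) holds exactly when $H(0)<\infty$ and $\mathscr F$ is bounded in $L^\infty$. Now apply Theorem 2(c). ∎

**Remark 2.** The source need not be dominated by the dissipation at each instant. Take $\underline a=\underline c=1$ and $g=b(t)y^{m-1}$. By (6), condition (i) reads
$$\sup_{t\ge0,\ 0<d\le1}d^{-N(m-1)/4}\int_t^{t+d}b(\tau)\,d\tau<\infty .$$
For $m<1+4/N$, this only asks that a primitive of $b$ be Hölder continuous, uniformly on unit intervals. For $m=1+4/N$, it says that $b$ is bounded, which corresponds to the pointwise domination used in [11].

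## 4 Illustrative examples

Throughout this section, $\underline c$ is a positive constant and $g=b_0(y^{m_1-1}+y^{m_2-1})$ with $b_0>0$ and $m_i>1$, as in [11]. Put $m:=\max\{m_1,m_2\}$ and $\mu:=1/(m-1)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed class and exponents.

### 4.1 Power sources with an arbitrary diffusion profile

Define
$$P(d):=\inf_{t\ge0}\int_t^{t+d}\underline a,\qquad Q(d):=d^{\mu+1}k_r(P(d)),\qquad0<d\le1 .$$
Thus $P(d)$ is the least amount of diffusion available in a time window of length $d$.

**Proposition 1.** *The class is 0-LAS if and only if $\sup_{0<d\le1}d^\mu k_q(A(0,d))<\infty$. Under this condition:*

*(a) it is LISS if and only if $Q$ is bounded;*

*(b) it is LiISS if and only if $Q(d)\to0$ as $d\to0$;*

*(c) for $1\le p<\infty$, the gain $s^p$ is admissible if and only if $Q(d)\lesssim d^{1/p}$.*

*Proof.* In the notation of Lemma 1, $I(y)\asymp\min\{1,T-s\}(y^{m_1-1}+y^{m_2-1})$. Hence $B(s,T)\asymp\min\{1,T-s\}^\mu$. The first assertion follows from Theorem 2(a).

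For lower bounds, take $s=t+d/2$ and $T=t+d$. Then $\kappa_{s,T}\gtrsim d^\mu k_r(A(t,t+d))$ on $[t,s]$. Taking the supremum over $t$ gives
$$\Theta(d/2)\gtrsim Q(d),\qquad\sup_{\kappa\in\mathscr F}\|\kappa\|_{L^{p'}}\gtrsim d^{-1/p}Q(d),\qquad1\le p\le\infty.\tag{22}$$
By Theorem 2, the conditions in (a)–(c) are necessary.

For upper bounds, let $d:=\min\{1,T-s\}$ and $\bar d:=\min\{1,d+\tau\}$, where $0\le\tau\le s$. Then $A(s-\tau,T)\ge P(\bar d)$, so
$$\kappa_{s,T}(s-\tau)\lesssim e^{-\underline c\tau}\,d^\mu\,\bar d^{-\mu-1}Q(\bar d).\tag{23}$$
Suppose that $Q(d)\lesssim d^{1/p}$ for some $1\le p\le\infty$. The right side of (23) is then at most a multiple of $d^\mu(d+\tau)^{-\mu-1/p'}+e^{-\underline c\tau}$. The $L^{p'}$ norm of this function is bounded independently of $d$. This proves (a) and (c).

Finally, suppose that $Q(d)\to0$, and let $0<\epsilon<1$. The part of (23) where $\bar d\le\epsilon$ has integral $\lesssim\sup_{(0,\epsilon]}Q$. The remaining part is pointwise $\lesssim k_r(P(\epsilon))<\infty$. Therefore $\limsup_{d\to0}\Theta(d)\lesssim\sup_{(0,\epsilon]}Q$. Letting $\epsilon\to0$ proves (b). ∎

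**Corollary 1.** *Let $\underline a$ be a positive constant, $q=2$ and $2\le r\le\infty$. The class is LiISS if and only if $m\le1+4/N$. In that case, the linear gain is admissible and (17) is a common local LiISS-LF.*

*Proof.* The 0-LAS condition is $\mu\ge N/4$, and it implies $Q(d)\lesssim d$. Since $H(s)$ is independent of $s$, Theorem 3 applies. ∎

**Remark 3.** This is the threshold expected from [12,13]. In [11, Proposition 3], LiISS in $L^2$ is asserted for all $m>1$ if $N\le2$, and for $m\le N/(N-2)$ if $N>2$. By Corollary 1, the assertion fails for $\Sigma_\infty$ in three cases:

- $N=1$ and $m>5$;
- $N=2$ and $m>3$;
- $N=3$ and $7/3<m\le3$.

The application of Young's inequality in that proof requires $N(m-1)/2<2$. For $N\ge5$, the exact range is larger than the one stated in [11].

### 4.2 A cubic equation with periodically vanishing diffusion

Let $N=2$ and $q=r=2$. Consider the extremal system
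$$x_t=\Psi(|\cos t|)\,\Delta x-x+x^3+u,\tag{24}$$
with Neumann boundary conditions, where $\Psi\in\mathcal K$ satisfies $\Psi(2s)\lesssim\Psi(s)$.

**Corollary 2.** *System (24) is 0-LAS. For $\Psi(s)=s^k$ with $k>0$:*

*(a) if $k<2$, it is LISS and LiISS, and the gain $s^p$, $p\ge1$, is admissible exactly when $p\ge2/(2-k)$;*

*(b) if $k=2$, it is LISS but not LiISS;*

*(c) if $k>2$, it is neither LISS nor LiISS.*

*Moreover, for every $\gamma_0\in\mathcal K$ there is a $\Psi$ for which (24) is LiISS but $\gamma_0$ is not admissible.*

*Proof.* Here $\mu=1/2$ and $A(0,d)\asymp d$ for $d\le1$, so the system is 0-LAS.

On an interval of length $d\le1$ centred at a zero of the cosine, $|\cos t|\le d$. On at least half of any interval of that length, $|\cos t|\ge d/(2\pi)$. Hence
$$P(d)\asymp d\,\Psi(d),\qquad Q(d)\asymp d\,\Psi(d)^{-1/2}.$$
For $\Psi(s)=s^k$ this gives $Q(d)\asymp d^{1-k/2}$, and Proposition 1 yields (a)–(c).

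Given $\gamma_0$, choose $d_j\downarrow0$ with $d_j\le1/2$ and $d_j\gamma_0(j)\to0$. Take a concave $\varsigma\in\mathcal K$ with $\varsigma(2d_j)\ge1/j$, and put $\Psi(s):=s^2/\varsigma(s)$. Then $\Psi\in\mathcal K$ and $\Psi(2s)\le4\Psi(s)$. Since $Q(d)\asymp\varsigma(d)^{1/2}\to0$, the system is LiISS.

By (22), $\Theta(d_j)\gtrsim j^{-1/2}$. If $\gamma_0$ were admissible, (16) would give $\Theta(d_j)\le K/j$ for large $j$, a contradiction. ∎

**Remark 4.** In case (b), the coefficients are analytic and periodic. Inputs of small $L^2$-amplitude may act forever without causing blow-up. Yet, by (22) and Theorem 1(ii), pulses of one fixed larger amplitude and arbitrarily short duration cause blow-up from $x_0=0$. The energy of these pulses tends to zero for every gain.

## 5 Conclusion

For the classes of parabolic equations defined in Section 2, local stability with respect to inputs is decided by the scalar quantities (6). Given stability without input, LiISS is equivalent to uniform integrability of the kernels, and power gains correspond to their $L^{p'}$ bounds. In $L^2$, when the damping has divergent integral, a common local Lyapunov functional exists exactly when $H$ is bounded, and (17) provides one.

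The proof uses $q>1$ both in the summation over scales and in Hardy's inequality, so the case $q=1$ is not covered. Boundary inputs and the optimal constant in Theorem 1 are not treated here.
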